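# Statistical Unlearning beyond Parametric Families: Exact Removal–Preservation Frontiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A request to forget a domain of data can be met by editing the training distribution until it is easy to tell from the unwanted population and hard to tell from the retained one. Pandey and Kulkarni (2026) expressed both requirements through trade-off functions. They found the Pareto frontier $\alpha=\Delta+\varepsilon$ for shifted Gaussians, and analogues for a few other families. These frontiers confine the edit to the family of the populations and carry no deletion budget.

We determine the frontier for every pair of atomless populations, every pair of baselines and every deletion budget. One explicit edit is optimal at all error levels at once. Among smooth location families, the shift behind the law $\Delta+\varepsilon$ is always optimal exactly when the noise is Gaussian, or one-dimensional and log-concave. For any number of Gaussian populations, allowing arbitrary edits is equivalent to adding one dimension, and this turns an NP-hard feasibility problem into a convex program. Finally, we find the exact deletion budget for two Gaussians and show that a linear-time rule reaches the frontier up to estimation error.

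## 1 Introduction and motivation

A deletion request may concern a whole body of text or a whole subpopulation [7]. Updating a trained model becomes more expensive with each record removed [9], so one would like to remove few records and still change the distribution of the data. Allouah, Guerraoui and Koyejo [1] named this task *distributional unlearning*. Pandey and Kulkarni [15] recast it as a pair of testing problems, which controls all divergences obeying data processing at once.

The central result of [15] concerns an unwanted and a retained Gaussian whose means are $\Delta$ apart. A third Gaussian can achieve removal level $\alpha$ and preservation level $\varepsilon$ if and only if $\alpha\le\Delta+\varepsilon$. The proof computes the trade-off function between two members of the family, so each new family needs a new computation. Moreover, data that survive a deletion rule rarely belong to the original family. We therefore ask: *for arbitrary populations and a given deletion budget, what is the best removal guarantee that any edit can offer?*

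### 1.1 Summary of our contributions

**The frontier for an arbitrary pair:** Theorem 1 characterizes feasibility for all atomless populations, baselines and budgets, and constructs an optimal edit. The Gaussian, white noise and log-concave frontiers of [15] follow, now with a converse against every distribution.

**Location families in higher dimensions:** The authors of [15] ask for a multivariate version of their log-concave result. Theorem 1 supplies the frontier. Theorem 2 shows that for smooth noise in dimension at least two, their shift attains it in every instance only if the noise is Gaussian.

**Several populations:** For Gaussian populations in $\mathbb R^d$, the feasible region over all distributions maps onto the Euclidean feasible region one dimension higher (Theorem 3). Gaussian edits can lose an unbounded factor. The feasibility problem, which [15] notes is hard for Gaussian edits, becomes solvable in polynomial time (Proposition 7).

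**Algorithms and information-computation gaps:** For two Gaussians, a deletion budget reduces the frontier to one explicit point (Proposition 5). Hard thresholding of the likelihood ratio misses this point. A randomized rule reaches it up to the error in the estimated means (Proposition 6).

### 1.2 Comparison with previous work

**Distributional unlearning.** The frontiers in [1] use KL divergence within exponential families. Mohanty et al. [14] treat arbitrary densities and show that thresholding the likelihood ratio is the best deterministic rule for the KL objectives at a fixed budget. That rule is one special case of our optimal edit (Remark 1). Khalafi, Ribeiro and Ding [11] use Lyapunov's convexity theorem to prove strong duality for KL-constrained unlearning. The convexity in Theorem 3 is similar in spirit, but each of our constraints involves an entire curve.

**Trade-off functions and rejection sampling.** With no budget, the lower bound in Theorem 1 is the group privacy inequality of Dong, Roth and Su [5]. Awan and Dong [2] relate this composition of curves to one-dimensional log-concave noise. Verine et al. [16] show that a clipped likelihood ratio is the best budgeted rejection rule for approaching a single target. Part (a) of Theorem 1, which involves preservation only, is essentially their result, and Proposition 6 analyzes their rule with an estimated score. What Theorem 1 adds is the optimal removal curve when the preservation and budget constraints hold together.

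**Sources of the techniques.** The optimal edit in Theorem 1 was suggested by the greedy algorithm for polymatroids [6]. The program in Theorem 3 is the standard relaxation of ball constraints. Its exactness with few constraints and the hardness of the unrelaxed problem are known in optimization [3, 17, 18]. Our contribution is that it is always exact for unlearning with unrestricted edits. The lemma behind this resembles a theorem on sets with prescribed marginals [10], and its proof borrows oscillating potentials and Baire category from convex integration [4].

## 2 Unlearning a distribution: tests and deletion budgets

**Problem statement.** Let $p_1$ be the unwanted and $q_1$ the retained distribution on a standard Borel space $\mathcal W$. A fraction $\pi\in(0,1)$ of the records is unwanted, so the pooled data have law
$$M=\pi p_1+(1-\pi)q_1 .$$
A test is a measurable map $\varphi:\mathcal W\to[0,1]$, and $p[\varphi]=\int\varphi\,dp$.

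**Definition 1 (Trade-off function [5]).** For $a\in[0,1]$, let $T(p,q)(a)=\inf\{q[1-\varphi]:p[\varphi]\le a\}$.

The class $\mathcal T$ of trade-off functions consists of the convex, continuous, nonincreasing $f$ with $0\le f(a)\le1-a$. The Gaussian baselines are $G_r(a)=\Phi(\Phi^{-1}(1-a)-r)$ for $r\ge0$.

**Definition 2 (Feasible region [15]).** For $f_d,f_c\in\mathcal T$ and a class $\mathcal P$ of edits, $\mathcal R$ is the set of $p\in\mathcal P$ with
$$T(p,p_1)\le f_d\quad\text{(removal)},\qquad T(p,q_1)\ge f_c\quad\text{(preservation)}.$$
*Levels* $(\alpha,\varepsilon)$ refer to $f_d=G_\alpha$ and $f_c=G_\varepsilon$. With several populations, one such constraint is imposed for each.

**Definition 3 (Budget).** For $\kappa\in[0,1]$, let $\mathcal P_\kappa$ be the set of distributions $p$ with $\kappa p\le M$.

**Intuition:** The class $\mathcal P_0$ contains every distribution. For $\kappa>0$, keeping a record $x$ with probability $\kappa\frac{dp}{dM}(x)$ keeps an expected fraction $\kappa$, and the survivors have law $p$. Conversely, if an algorithm always keeps at least a fraction $\kappa$ of a pooled sample, then a uniformly chosen survivor has its law in $\mathcal P_\kappa$.

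**Protecting the retained records:** For $\kappa\ge1-\pi$, one may insist that only unwanted records are deleted. This means $\kappa p\ge(1-\pi)q_1$, which is equivalent to $T(p,q_1)\ge f_{\rm keep}$ for
$$f_{\rm keep}(a)=\big(1-\kappa a/(1-\pi)\big)_+ .$$
Replacing $f_c$ by $\max(f_c,f_{\rm keep})$ therefore covers this model too.

## 3 Results: feasible regions

All proofs are in the appendix.

### 3.1 Feasible region of an arbitrary pair

Let $p_1,q_1$ be atomless. Rank the points of $\mathcal W$ by $dp_1/dM$, using the absence of atoms to break ties. This gives $U:\mathcal W\to[0,1]$, uniform under $M$, with
$$\frac{dp_1}{dM}=\ell(U),\qquad\frac{dq_1}{dM}=r(U),$$
where $\ell$ is nondecreasing and $r=(1-\pi\ell)/(1-\pi)$ is nonincreasing. Put $P_1(v)=\int_0^v\ell$ and $Q_1(v)=\int_0^vr$. For $0\le t<\infty$, with $1/0=\infty$, define
$$\delta(t)=\max_{a\in[0,1]}\{1-a-tf_c(a)\},\qquad F_t(v)=\delta(t)+\int_0^v\min\{1/\kappa,\ t\,r(u)\}\,du. \tag{1}$$
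When $\kappa>0$, add to this family the function $F_\infty(v)=v/\kappa$. Let $F=\inf_tF_t$ and $F^{-1}(y)=\min\{v:F(v)\ge y\}$. Call $p$ *admissible* if $p\in\mathcal P_\kappa$ and $T(p,q_1)\ge f_c$.

**Theorem 1 (Frontier for an arbitrary pair).** *Let $p_1,q_1$ be atomless, $f_c,f_d\in\mathcal T$ and $\kappa\in[0,1]$.*

*(a) An admissible edit exists if and only if*
$$f_c(a)\le1-Q_1(\kappa a)\quad\text{for all }a\in[0,1]. \tag{2}$$

*(b) If (2) holds, there is an admissible $p^\star$ such that every admissible $p$ satisfies*
$$T(p,p_1)\ \ge\ T(p^\star,p_1)=f^\star,\qquad\text{where } f^\star(a)=P_1\big(F^{-1}(1-a)\big). \tag{3}$$
*Hence $\mathcal R\subset\mathcal P_\kappa$ is nonempty if and only if (2) holds and $f_d\ge f^\star$. For $\kappa>0$, the edit $p^\star$ keeps a record $x$ with probability $\kappa F'(U(x))$.*

*(c) For $\kappa=0$, condition (2) always holds and*
$$f^\star=T(q_1,p_1)\circ(1-f_c). \tag{4}$$

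**Interpretation of the result:** Trade-off functions are only partially ordered, so the best edit might have depended on the error level $a$. By (3), one edit is best at every level. It therefore also maximizes every divergence from $p_1$ that obeys data processing.

If $T(q_1,p_1)=G_\Delta$ and $f_c=G_\varepsilon$, then (4) gives $f^\star=G_{\Delta+\varepsilon}$. This is the frontier of [15, Lemma 8 and Proposition 4], and no edit outside the Gaussian family improves it. The log-concave frontier [15, Proposition 10] follows in the same way.

The baseline need not match the populations. For example, take $q_1=N(0,I_d)$ and $p_1=N(0,\sigma^2I_d)$ with $\sigma>1$. Then $f^\star=H_d(H_d^{-1}(f_c)/\sigma^2)$ for every $f_c$, where $H_d$ is the $\chi^2_d$ distribution function.

**Remark 1 (Hard thresholding).** For $f_c=f_{\rm keep}$, formula (1) gives $\kappa F(v)=\min\{v,\ \kappa-(1-\pi)(1-Q_1(v))\}$. Then $p^\star$ deletes exactly the unwanted records of highest rank, as in [14].

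**Remark 2 (Atoms).** Attaching an independent uniform tag to each record changes no trade-off function and removes all atoms. So the necessary conditions in Theorem 1 hold for every pair, including Poisson and binomial pairs, and edits of the tagged records attain them.

Without tags, feasibility on a finite space is NP-hard. Take $\kappa=0$, $p_1=q_1$ and $f_d=f_c=T(\mathrm{Ber}(1/4),\mathrm{Ber}(1/2))$. Then $p$ is feasible exactly when $dp/dq_1$ equals $1/2$ and $3/2$ on sets of $q_1$-mass $1/2$ each. Deciding whether such sets exist is the Partition problem.

### 3.2 Feasible region of location families

Let $X$ be a random vector with a density on $\mathbb R^d$, and write $f_v=T(X,X+v)$. Let $q_1$ and $p_1$ be the laws of $X$ and $X+\Delta u$. Take $f_c=f_{\varepsilon u}$ and $\kappa=0$.

The shift $X-\varepsilon u$ is admissible, with removal curve $f_{(\Delta+\varepsilon)u}$. This is the extremal edit in [15]. By (4), the optimal curve is $f_{\Delta u}\circ(1-f_{\varepsilon u})$.

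**Theorem 2 (When the shift is optimal).** *Let $X$ have density $e^{-V}$ with $V\in C^3(\mathbb R^d)$. Then*
$$f_{\Delta u}\circ(1-f_{\varepsilon u})=f_{(\Delta+\varepsilon)u}\quad\text{for all }u\in\mathbb R^d\text{ and }\Delta,\varepsilon>0 \tag{5}$$
*if and only if $X$ is Gaussian, or $d=1$ and $V$ is convex.*

**Interpretation of the result:** Apart from their symmetry assumption, the finite-dimensional location families in [15] exhaust the smooth cases in which the shift is always optimal. For any other smooth noise there is an instance where $p^\star$ is at least as good at every error level and strictly better at some.

### 3.3 Feasible region of several Gaussian populations

Let $p_i=N(\mu_i,I_d)$, $1\le i\le k$, be unwanted populations with levels $\alpha_i$. Let $q_j=N(\nu_j,I_d)$, $1\le j\le l$, be retained populations with levels $\varepsilon_j$. Here $d,k,l\ge1$, and any common covariance reduces to this case by whitening. We take $\mathcal P=\mathcal P_0$ and define
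$$E=\big\{(m,s)\in\mathbb R^d\times[0,\infty):\ \|m-\mu_i\|^2+s^2\ge\alpha_i^2,\ \ \|m-\nu_j\|^2+s^2\le\varepsilon_j^2\ \text{ for all }i,j\big\}.$$
The slice $s=0$ is the region found in [15, Appendix C.3] for the *Gaussian edits* $N(m,I_d)$. For a distribution $p$ with mean $m(p)$, put $s(p)=\sqrt{2\,\mathrm{KL}(p\,\|\,N(m(p),I_d))}$.

**Theorem 3 (Arbitrary edits add one dimension).**

*(a) The map $p\mapsto(m(p),s(p))$ sends $\mathcal R$ onto $E$.*

*(b) $\mathcal R$ is nonempty if and only if, for all $\lambda_i,\omega_j\ge0$ with $\sum_j\omega_j-\sum_i\lambda_i=1$,*
$$\sum_j\omega_j\big(\|\nu_j\|^2-\varepsilon_j^2\big)-\sum_i\lambda_i\big(\|\mu_i\|^2-\alpha_i^2\big)\le\Big\|\sum_j\omega_j\nu_j-\sum_i\lambda_i\mu_i\Big\|^2. \tag{6}$$

*(c) If $k+l\le d+1$, a nonempty $\mathcal R$ contains a Gaussian edit. For $k=1$ and $l=d+1$, the best removal level can exceed the best Gaussian one by an arbitrarily large factor.*

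**Intuition:** An edit could move away from all populations at once by shifting a fresh Gaussian coordinate. No fresh coordinate exists in $\mathbb R^d$. However, some function of the first coordinate imitates one exactly in each of the finitely many testing problems that matter (Lemma 9).

**Corollary 4 (Uniqueness and stability).** *Let $k=l=1$, with levels $(\alpha,\varepsilon)$ and $\Delta=\|\mu_1-\nu_1\|>0$. Put $m^\star=\nu_1+\frac\varepsilon\Delta(\nu_1-\mu_1)$. Every $p\in\mathcal R$ satisfies*
$$\mathrm{KL}\big(p\,\|\,N(m^\star,I_d)\big)\le\frac{\varepsilon}{2\Delta}\big((\Delta+\varepsilon)^2-\alpha^2\big).$$
*In particular, exactly one distribution achieves $\alpha=\Delta+\varepsilon$.*

## 4 Algorithms and information-computation gaps

### 4.1 Clipped removal: behavior on two Gaussian populations

Let $p_1=N(\mu_1,I_d)$, $q_1=N(\nu_1,I_d)$, $\Delta=\|\mu_1-\nu_1\|$ and $\kappa\in(0,1]$. Define
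$$M_\Delta(w)=\pi\Phi(w-\Delta)+(1-\pi)\Phi(w),\qquad\varepsilon_\kappa(\Delta)=\min\{e\ge0:\ \kappa\,\Phi(w-e)\le M_\Delta(w)\text{ for all }w\}.$$
The value $e=\Delta$ satisfies the constraint, so $\varepsilon_\kappa(\Delta)\le\Delta$.

**Proposition 5 (Exact deletion budget).** *Levels $(\alpha,\varepsilon)$ are feasible in $\mathcal P_\kappa$ if and only if*
$$\varepsilon\ge\varepsilon_\kappa(\Delta)\quad\text{and}\quad\alpha\le\Delta-\varepsilon_\kappa(\Delta). \tag{7}$$
*For $\kappa\ge1-\pi$, this remains true when only unwanted records may be deleted. If $\Delta>0$ and $1-\pi<\kappa<1$, no rule that deletes all unwanted records in a set of positive Lebesgue measure achieves $\varepsilon=\varepsilon_\kappa(\Delta)$.*

Thus, for $\alpha\le\Delta$, the smallest fraction of the pooled data that must be deleted is
$$1-\inf_w\frac{M_\Delta(w)}{\Phi(w-\min\{\varepsilon,\Delta-\alpha\})}.$$

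**Algorithm (Clipped removal, after [16]).**

1. From a separate pilot sample, compute an estimate $\hat v$ of $\mu_1-\nu_1$. Choose an offset $\tau\in\mathbb R$.
2. Keep all retained records. Keep each unwanted record $x$ with probability $\min\{1,e^{\tau-\langle\hat v,x\rangle}\}$.

As $\tau$ varies, the expected kept fraction takes every value in $(1-\pi,1)$.

**Proposition 6 (Clipped removal).** *Fix $\hat v$ and $\tau$. Let $\kappa$ be the expected kept fraction and $\gamma=\|\hat v-(\mu_1-\nu_1)\|$. The law of the survivors achieves*
$$\varepsilon=\varepsilon_\kappa(\Delta)+3\gamma,\qquad\alpha=\big(\Delta-\varepsilon_\kappa(\Delta)-3\gamma\big)_+ .$$
*If $\hat v$ is the difference of the means of $n_1$ unwanted and $n_2$ retained pilot records, then with probability at least $1-\eta$,*
$$\gamma\le\sqrt{1/n_1+1/n_2}\,\big(\sqrt d+\sqrt{2\log(1/\eta)}\big).$$

**Remark 3 (Information-computation gap).** The guarantees in [15, Propositions 6 and 7] have the form $\varepsilon\ge\varepsilon_m$, $\alpha\le\Delta-\varepsilon_m$. Their distance from $\Delta+\varepsilon$ is described there as an information-computation gap. For the law of the surviving data, (7) forces this form on every rule, whatever its running time, and a linear-time rule is optimal up to $3\gamma$. The constants are not comparable with those of [15], which assesses a Gaussian refitted to the survivors. Our converse does not apply to that refit.

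### 4.2 Convex programming: behavior on several Gaussian populations

The exact edits in Theorem 3 come from a category argument. An explicit edit does almost as well. For $0<h\le1/3$, $j\in\mathbb Z$ and $x\in(jh,jh+h)$, put
$$y_h(x)=\Phi^{-1}\Big(\frac{\Phi(x)-\Phi(jh)}{\Phi(jh+h)-\Phi(jh)}\Big).$$

**Proposition 7 (Computing an edit).** *Consider the setting of Theorem 3.*

*(a) For rational means and squared levels, one can decide in polynomial time whether $\mathcal R\ne\emptyset$, and if so compute $(m,s^2)$ for a point $(m,s)\in E$. Deciding whether $\mathcal R$ contains a Gaussian edit is NP-hard.*

*(b) Let $p$ have density $\exp(s\,y_h(x_1-m_1)-s^2/2)$ with respect to $N(m,I_d)$. For every $\theta\in\mathbb R^d$, with $R=\sqrt{\|m-\theta\|^2+s^2}$,*
$$G_{(1+3h)R}\le T(p,N(\theta,I_d))\le G_{(1-3h)R}.$$
*So if $(m,s)\in E$, then $p$ achieves the levels $(1-3h)\alpha_i$ and $(1+3h)\varepsilon_j$.*

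## 5 Conclusion and future directions

For one unwanted and one retained population, the frontier has a single formula for all atomless distributions, baselines and budgets. For several Gaussian populations, it is Euclidean in one more dimension than the data.

Some limitations remain. Theorem 3 has no deletion budget, and its edits are highly irregular, so the gain may be smaller against a restricted class of tests. Our finite-sample guarantee covers Gaussians only, and we do not claim that its dependence on $d$ is optimal. Estimating the general rule of Theorem 1 from data is a natural next problem.

## A Appendix: basics of trade-off functions

We use the Neyman–Pearson lemma [13, Theorem 3.2.1]. Most powerful tests exist, likelihood ratio tests are most powerful, and every most powerful test is almost everywhere a likelihood ratio test. We also use the following facts from [5].

- **(T1)** $T(N(\theta,I_d),N(\theta',I_d))=G_{\|\theta-\theta'\|}$. For equivalent $p,q$, the function $T(p,q)$ and the law of $dp/dq$ under $q$ determine each other. In particular, $T(p,q)=G_R$ if $\log(dp/dq)\sim N(-R^2/2,R^2)$ under $q$.
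- **(T2)** If $X$ has a log-concave density on $\mathbb R$ and distribution function $F_X$, then $T(X,X+t)(a)=F_X(F_X^{-1}(1-a)-t)$ for $t\ge0$.
- **(T3)** Applying one Markov kernel to both arguments cannot decrease $T$. If $T(p,q)\le T(p',q')$, then $\mathrm{KL}(p\|q)\ge\mathrm{KL}(p'\|q')$.
- **(T4)** If $T(p,p')\ge f$ and $T(p',p'')\ge g$ with $f,g\in\mathcal T$, then $T(p,p'')\ge g\circ(1-f)$. Also $G_r\circ(1-G_s)=G_{r+s}$.

**Lemma 8 (Dual form of preservation).** *Let $\delta$ be as in (1). For $a\in[0,1]$ and $y\ge0$,*
$$y\ge f_c(a)\iff1-a\le\delta(t)+ty\ \text{ for all }t\ge0. \tag{8}$$
*Hence $T(p,q)\ge f_c$ if and only if $p[\chi]\le\delta(t)+t\,q[\chi]$ for all tests $\chi$ and all $t\ge0$.*

*Proof.* The forward implication follows from the definition of $\delta$. Suppose $y<f_c(a)$. Then $a<1$, and by continuity some $a'\in(a,1)$ has $f_c(a')>y$. Since $f_c(1)=0<f_c(a')$, a supporting line at $a'$ has negative slope, say $-1/t$. Therefore $\delta(t)=1-a'-tf_c(a')<1-a-ty$.

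For the last claim, $T(p,q)\ge f_c$ says that $q[\chi]\ge f_c(1-p[\chi])$ for every $\chi=1-\varphi$. ∎

## B Appendix: information-theoretic feasible regions

### B.1 Proof of Theorem 1

Write $e_t=\min\{1/\kappa,tr\}$, and $e_\infty=1/\kappa$ if $\kappa>0$. Then $F_t'=e_t$ almost everywhere. The quantity $e_t(u)$ is nonincreasing in $u$ and nondecreasing in $t$.

**Regularity of $F$.** The function $F$ is nondecreasing and $0\le F\le F_0=1$. If $\kappa>0$, it is $1/\kappa$-Lipschitz and $F(0)=0$. If $\kappa=0$, it is concave, nondecreasing and upper semicontinuous, hence continuous on $[0,1]$. In both cases it is absolutely continuous.

**Condition (2) is equivalent to $F(1)=1$.** If $\kappa=0$, both hold, since $F_t(1)=\delta(t)+t\ge1$. Let $\kappa>0$. Then $F_\infty(1)\ge1$. As $r$ is nonincreasing, for finite $t$ we have
$$\int_0^1e_t=\min_{w\in[0,1]}\{w/\kappa+t(1-Q_1(w))\}.$$
So $F(1)=1$ if and only if $1-w/\kappa\le\delta(t)+t(1-Q_1(w))$ for all $t$ and $w$. This is automatic for $w>\kappa$. For $w=\kappa a$ it is (2), by (8).

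**Converse.** Let $p$ be admissible, let $\chi$ be a test, and put $v=M[\chi]$. For finite $t$, let $B=\{t\,r(U)\le1/\kappa\}$, which is all of $\mathcal W$ when $\kappa=0$. Apply Lemma 8 to $\chi1_B$ and the budget to $\chi1_{B^c}$. This gives
$$p[\chi]\le\delta(t)+M[\chi\,e_t(U)]\le F_t(v).$$
The second inequality holds because $e_t$ is nonincreasing, so $1\{U\le v\}$ maximizes $M[\chi\,e_t(U)]$ among tests of $M$-mean $v$. When $\kappa>0$, the budget also gives $p[\chi]\le F_\infty(v)$. The same rearrangement applies to the nondecreasing function $\ell$, with the inequality reversed. Hence
$$p[\chi]\le F(v),\qquad p_1[\chi]\ge P_1(v). \tag{9}$$
Taking $\chi=1$ shows $F(1)=1$, so (2) is necessary.

Now let $p[\varphi]\le a$ and $\chi=1-\varphi$. By (9), $v\ge F^{-1}(1-a)$, and so $p_1[1-\varphi]\ge f^\star(a)$. Thus $T(p,p_1)\ge f^\star$.

**Construction.** Assume $F(1)=1$. Fix $x_0\in\mathcal W$ and set $U(x_0)=0$, which changes $U$ on an $M$-null set. Let $p^\star$ be the measure $F'(U)\,M$ plus an atom of mass $F(0)$ at $x_0$. The atom can occur only when $\kappa=0$. Then $p^\star\in\mathcal P_\kappa$ and $p^\star(U\le v)=F(v)$.

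**Preservation bound.** Fix a finite $t$ and put
$$D=F_t-F=\sup_s\,(F_t-F_s)\ge0.$$
Each $F_t-F_s$ is monotone in $v$, since $e_t-e_s$ has constant sign. So the sublevel sets of $D$ are intervals. Being continuous, $D$ is nonincreasing up to a minimizer $v_0$ and nondecreasing afterwards. As $e_t\le tr$, every test $\chi$ satisfies
$$p^\star[\chi]-t\,q_1[\chi]\le F(0)+\int_0^1(F'-e_t)_+=F(0)+D(0)-D(v_0)\le F_t(0)=\delta(t).$$
By Lemma 8, $p^\star$ is admissible. This completes (a).

**Removal bound.** For $v=F^{-1}(1-a)$, the test $1\{U>v\}$ has type I error at most $a$ under $p^\star$ and type II error $P_1(v)$. So $T(p^\star,p_1)\le f^\star$. Together with the converse, this proves (b).

**No budget.** For $\kappa=0$ we have $F_t=\delta(t)+tQ_1$. By (8), $F(v)\ge1-a$ if and only if $Q_1(v)\ge f_c(a)$. Every test satisfies $q_1[\chi]\le Q_1(M[\chi])$ and $p_1[\chi]\ge P_1(M[\chi])$, with equality for $\chi=1\{U\le v\}$. Hence
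$$f^\star(a)=\min\{P_1(v):Q_1(v)\ge f_c(a)\}=T(q_1,p_1)(1-f_c(a)).\qquad∎$$

### B.2 Proof of Theorem 2

Gaussian noise satisfies (5) by (T1) and (T4), after whitening. Log-concave noise on the line satisfies it by (T2), applied to $X$ or $-X$.

Now assume (5). Fix $u,\Delta,\varepsilon$, let $p$ be the law of $X-\varepsilon u$, and put
$$A(x)=\log\frac{dq_1}{dp}=V(x+\varepsilon u)-V(x),\qquad B(x)=\log\frac{dp_1}{dq_1}=V(x)-V(x-\Delta u).$$

**Step 1: $A$ and $B$ order points in the same way.** Let $\beta_1=1-T(p,q_1)$ and $\beta_2=1-T(q_1,p_1)$. The function $\beta_2$ is strictly increasing because $q_1$ and $p_1$ are equivalent. If $\varphi$ is most powerful for $p$ against $p_1$, then (5) gives
$$\beta_2(\beta_1(p[\varphi]))=p_1[\varphi]\le\beta_2(q_1[\varphi])\le\beta_2(\beta_1(p[\varphi])).$$
Both inequalities are equalities. So $\varphi$ is also most powerful for $p$ against $q_1$ and for $q_1$ against $p_1$. It is therefore, almost everywhere, a threshold test in $A$ and also one in $B$.

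Suppose $A(x)>A(x')$ and $B(x)<B(x')$. Choose open balls $O\ni x$ and $O'\ni x'$ with $\inf_OA>\sup_{O'}A$ and $\sup_OB<\inf_{O'}B$. Let $c$ be a median of $A+B$ on $O$, and take
$$\varphi=1\{A+B>c\}+\tfrac12\,1\{A+B=c\}.$$
This test is most powerful for $p$ against $p_1$. Both $\{\varphi<1\}$ and $\{\varphi>0\}$ meet $O$ in positive measure. The first fact puts the $A$-threshold at or above $\inf_OA$, so $\varphi=0$ a.e. on $O'$. The second puts the $B$-threshold at or below $\sup_OB$, so $\varphi=1$ a.e. on $O'$.

This contradiction shows that $(A(x)-A(x'))(B(x)-B(x'))\ge0$ for all $x,x'$. Letting $x'\to x$ along a direction $w$ gives
$$\partial_wA(x)\,\partial_wB(x)\ge0\quad\text{for all }x,w. \tag{10}$$

**Step 2: $V$ is convex.** Let $\psi(t)=\partial_uV(x+tu)$. Take $w=u$ in (10), and vary the base point, $\Delta$ and $\varepsilon$. This shows that $\psi(t_2)$ lies between $\psi(t_1)$ and $\psi(t_3)$ whenever $t_1<t_2<t_3$. So $\psi$ is monotone, and $V$ is convex or concave on each line.

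On a line where $V$ is concave, $e^{-V}$ is not integrable. By Fubini's theorem, $V$ is convex on almost every line of direction $u$, and by continuity on all of them. This settles $d=1$.

**Step 3: for $d\ge2$, $V$ is quadratic.** By (10), $\nabla A$ and $\nabla B$ are linearly dependent. With $\Delta=\varepsilon=t$, so are $(\nabla A+\nabla B)/(2t)$ and $(\nabla A-\nabla B)/t^2$. Let $t\to0$ and write $H=\nabla^2V(x)$. We find that $Hu$ and $D^3V(x)[u,u,\cdot]$ are linearly dependent for every $u$.

Suppose $H\succ0$. Then the gradient of the cubic form $u\mapsto D^3V(x)[u,u,u]$ is normal to the ellipsoid $\{u^\top Hu=1\}$. The ellipsoid is connected, so the form is constant on it. The form is odd, so it vanishes. Thus $D^3V=0$ on the open set $\{\nabla^2V\succ0\}$.

This set is nonempty. Indeed, $\{V\le V(0)+1\}$ is convex with nonempty interior and finite volume, so it lies in an open ball $\{\|x\|<R\}$. Then $V-\|x\|^2/R^2$ has an interior minimum $x_0$ on the closed ball, and $\nabla^2V(x_0)\succ0$.

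The set $\{x:\nabla^2V(x)=\nabla^2V(x_0)\}$ is now nonempty, open and closed. So $V$ is quadratic and $X$ is Gaussian. ∎

### B.3 Imitating an independent Gaussian coordinate

**Lemma 9.** *For any $(a_1,c_1),\dots,(a_n,c_n)\in\mathbb R^2$ there is a Borel function $y_*:\mathbb R\to\mathbb R$ such that, for each $i$,*
$$X\sim N(c_i,1)\quad\Longrightarrow\quad y_*(X)-a_iX\sim N(-a_ic_i,\ 1+a_i^2).$$

*Proof.* Enlarge the list so that it contains $(0,0)$. Let $\phi$ be the standard normal density. Call a law $\sigma$ on $\mathbb R^2$ *balanced* if its first marginal is $N(0,1)$ and, for all $i$ and all bounded continuous $g$,
$$\int g(y-a_ix)e^{c_ix}\,d\sigma=\iint g(y-a_ix)e^{c_ix}\phi(x)\phi(y)\,dx\,dy. \tag{11}$$
Multiplying (11) by $e^{-c_i^2/2}$ shows that it suffices to find a balanced law carried by the graph of a Borel function.

Both marginals of a balanced law are standard normal. So the balanced laws are tight, and $e^{c_ix}$ is uniformly integrable over them. They therefore form a weakly compact set.

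**Step 1: balanced perturbations.** Let
$$\mathcal D=\prod_{i=1}^n(\partial_x+a_i\partial_y+c_i).$$
Take $\Psi\in C_c^\infty(\mathbb R^2)$ with $\int\Psi(x,y)\,dy=0$ for every $x$. Then $\int\mathcal D\Psi\,dy=0$ as well. For smooth $g$, the adjoint of the $i$th factor annihilates $g(y-a_ix)e^{c_ix}$. So $\mathcal D\Psi$ integrates to zero against these functions, and by approximation this extends to continuous $g$.

Hence every everywhere positive function of the form $\phi(x)\phi(y)+\mathcal D\Psi$, with $\Psi$ as above, is a balanced density. Let $K_0$ be the set of these densities and $K$ its weak closure. Then $K$ is a nonempty compact metrizable space of balanced laws.

**Step 2: reduction to a density statement.** On $K$ define
$$J(\sigma)=\inf_g\int\min\{1,|y-g(x)|\}\,d\sigma,$$
with the infimum over continuous $g$. By Lusin's theorem, Borel $g$ give the same value. As an infimum of continuous functionals, $J$ is upper semicontinuous, so $\{J<\eta\}$ is open.

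We show below that this set is dense for every $\eta>0$. Baire's theorem then gives $\sigma\in K$ with $J(\sigma)=0$. Under this law, some sequence $g_j(x)$ converges to $y$ in probability, and a subsequence converges almost surely. So $\sigma$ is carried by a Borel graph.

**Step 3: an oscillation profile.** Fix $\rho\in K_0$ and $\eta>0$. Let
$$C(x,y)=\phi(x)^{-1}\int_{-\infty}^y\rho(x,y')\,dy'.$$
The map $(x,y)\mapsto(x,C(x,y))$ is a diffeomorphism onto $\mathbb R\times(0,1)$ and carries $\rho$ to $\phi(x)\,dx\,du$. Write its inverse as $(x,u)\mapsto(x,Y(x,u))$.

For an integer $b\ge2$ and $1\le j\le b$, choose a smooth $\beta_j$ with values in $[0,1]$, compact support in $(\frac{j-1}b,\frac jb)$, and integral $(1-1/b)/b$. Put $S=\sum_j\beta_j$ and
$$w(u,z)=\Big(1-\frac1b\Big)\Big(b\sum_j\beta_j(u)\beta_j(z)-S(u)S(z)\Big).$$
Then $w$ integrates to zero in each variable, and $1+w\ge1/b$. The probability density $1+w$ gives mass $1/b+(1-1/b)^4$ to the union of the $b$ diagonal squares.

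Choose $\zeta\in C_c^\infty(\mathbb R)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-b,b]$. As $b\to\infty$, the law with density $\phi(x)(1+\zeta(x)w(u,z))$ converges weakly to the law of $(X,Z,Z)$. Here $X$ is standard normal and $Z$ is an independent uniform variable. We may therefore fix $b$ so that
$$I:=\iiint\min\{1,|Y(x,u)-Y(x,z)|\}\,\phi(x)\big(1+\zeta(x)w(u,z)\big)\,dx\,du\,dz<\eta.$$

**Step 4: the perturbation.** Extend $w$ to be $1$-periodic in $z$. Let $W$ be its $n$-fold periodic antiderivative in $z$, normalized to have mean zero in $z$. Then $W$ is smooth, vanishes for $u$ outside a compact subset of $(0,1)$, and satisfies $\int W(u,z)\,du=0$. Put
$$\Psi_N(x,y)=N^{-n}\zeta(x)\rho(x,y)\,W(C(x,y),Nx),\qquad\rho_N=\rho+\mathcal D\Psi_N.$$
All $\Psi_N$ are supported in one compact set. The substitution $u=C(x,y)$ gives $\int\Psi_N\,dy=0$.

In $\mathcal D\Psi_N$, the only term without a negative power of $N$ arises when all $n$ factors differentiate the argument $Nx$. Thus
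$$\rho_N=\rho\cdot\big(1+\zeta(x)\,w(C(x,y),Nx)\big)+O(1/N),$$
where the error is uniform and supported in that compact set. The main term is at least $\rho/b$, so $\rho_N\in K_0$ for large $N$.

Write $\{\cdot\}$ for the fractional part. By the Riemann–Lebesgue lemma, $(X,\{NX\})$ converges in law to $(X,Z)$. Apply this in the coordinates $(x,u)$. Since $\int w\,dz=0$, we get $\rho_N\to\rho$ weakly. Choosing $g(x)=Y(x,\{Nx\})$ in the definition of $J$, we get $\limsup_NJ(\rho_N)\le I<\eta$. So $\{J<\eta\}$ is dense in $K$. ∎

### B.4 Proofs of Theorem 3 and Corollary 4

**Part (a): the image lies in $E$.** Let $p\in\mathcal R$. By (T3),
$$\mathrm{KL}(p\|q_j)\le\varepsilon_j^2/2,\qquad\mathrm{KL}(p\|p_i)\ge\alpha_i^2/2.$$
The first bound and the entropy inequality $p[\|x\|]\le\mathrm{KL}(p\|q_1)+\log q_1[e^{\|x\|}]$ show that $m(p)$ exists. The log-likelihood ratio of two shifted Gaussians is affine, which gives the usual Pythagorean identity
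$$2\,\mathrm{KL}(p\,\|\,N(\theta,I_d))=\|m(p)-\theta\|^2+s(p)^2\quad\text{for all }\theta. \tag{12}$$
Hence $(m(p),s(p))\in E$.

**Part (a): every point of $E$ is attained.** Let $(m,s)\in E$. If $s=0$, take $p=N(m,I_d)$. Otherwise, let $\Theta$ consist of all $\mu_i$, all $\nu_j$, and $d+1$ affinely independent points. For $\theta\in\Theta$ write $v=\theta-m$, with first coordinate $v_1$. Apply Lemma 9 to the finitely many pairs $(a,c)=(v_1/s,v_1)$. With $\xi=x-m$, define
$$\frac{dp}{dN(m,I_d)}=\exp\big(s\,y_*(\xi_1)-s^2/2\big).$$
For $\theta\in\Theta$ we have
$$\Lambda:=\log\frac{dp}{dN(\theta,I_d)}=\big(s\,y_*(\xi_1)-v_1\xi_1\big)-\sum_{j\ge2}v_j\xi_j+\frac{\|v\|^2-s^2}2.$$
Under $N(\theta,I_d)$ we have $\xi\sim N(v,I_d)$. By Lemma 9, the first bracket has law $N(-v_1^2,\ s^2+v_1^2)$, and it is independent of the sum. Therefore
$$\Lambda\sim N(-R^2/2,R^2),\qquad R^2=\|m-\theta\|^2+s^2.$$
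So $p$ has total mass one, and $T(p,N(\theta,I_d))=G_R$ by (T1). Thus $p\in\mathcal R$.

By (T3) and (12), $\|m(p)-\theta\|^2+s(p)^2=\|m-\theta\|^2+s^2$ for $\theta\in\Theta$. The difference of the two sides is affine in $\theta$, so it vanishes identically. This gives $(m(p),s(p))=(m,s)$.

**Part (b).** Substitute $t=\|m\|^2+s^2$. The constraints defining $E$ become $t\ge\|m\|^2$ and
$$t-2\langle m,\mu_i\rangle+\|\mu_i\|^2\ge\alpha_i^2,\qquad t-2\langle m,\nu_j\rangle+\|\nu_j\|^2\le\varepsilon_j^2. \tag{13}$$
Consider minimizing $\|m\|^2-t$ over the polyhedron (13). On it, the objective is at least $\|m-\nu_1\|^2-\varepsilon_1^2$, and its sublevel sets are compact. So the minimum is attained if the polyhedron is nonempty. Therefore $E\ne\emptyset$ exactly when the optimal value is at most zero.

With multipliers $\lambda_i,\omega_j\ge0$, the Lagrangian is bounded below in $t$ only if $\sum\omega_j-\sum\lambda_i=1$. It is then minimized at $m=\sum\omega_j\nu_j-\sum\lambda_i\mu_i$, with value equal to the left side of (6) minus the right side.

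If (13) is feasible, strong duality for convex quadratic programs gives (b). If it is infeasible, then $E$ is empty. In that case the dual, which is feasible, is unbounded by Farkas' lemma, so (6) fails.

**Part (c).** Let $k+l\le d+1$. Impose $\tau=2\langle w,\theta\rangle$ for all but one of the $k+l$ means $\theta$. These are between $1$ and $d$ homogeneous equations in $(w,\tau)\in\mathbb R^{d+1}$, so they have a solution with $w\ne0$. Choose its sign so that moving along $(w,\tau)$ preserves the remaining constraint of (13).

Start from a point of (13) with $t\ge\|m\|^2$. Along this ray $t-\|m\|^2\to-\infty$, so it vanishes at some point. That point is a feasible Gaussian edit.

For the second claim, let $\mu_1=0$, and let $\nu_1,\dots,\nu_{d+1}$ be unit vectors forming a regular simplex centered at $0$. Put $\varepsilon_j^2=1+\eta^2$. The point $(m,s)=(0,\eta)$ achieves $\alpha_1=\eta$.

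A Gaussian edit needs $\|m\|^2-2\langle m,\nu_j\rangle\le\eta^2$ for all $j$. The simplex has inradius $1/d$, so some $j$ has $\langle m,\nu_j\rangle\le-\|m\|/d$. The removal level of this edit is then $\|m\|\le d\eta^2/2$. Letting $\eta\to0$ makes the ratio unbounded. ∎

**Corollary 4.** Put $\lambda=\varepsilon/\Delta$, so that $m^\star=(1+\lambda)\nu_1-\lambda\mu_1$. By (12) and (T3),
$$2\,\mathrm{KL}(p\|N(m^\star,I_d))=2(1+\lambda)\mathrm{KL}(p\|q_1)-2\lambda\,\mathrm{KL}(p\|p_1)+\lambda(1+\lambda)\Delta^2\le\lambda\big((\Delta+\varepsilon)^2-\alpha^2\big).$$
The edit $N(m^\star,I_d)$ itself achieves $\alpha=\Delta+\varepsilon$ by (T1). ∎

## C Appendix: algorithms and information-computation gaps

### C.1 Proof of Proposition 5

Write $\mu_1-\nu_1=\Delta u$ with $\|u\|=1$, and let $Z=\langle x-\nu_1,u\rangle$. We may take $U=M_\Delta(Z)$, so that $Q_1(M_\Delta(w))=\Phi(w)$. Abbreviate $\varepsilon_\kappa=\varepsilon_\kappa(\Delta)$.

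**Preservation bound.** At $\kappa a=M_\Delta(w)$, condition (2) for $G_\varepsilon$ reads $M_\Delta(w)\ge\kappa\Phi(w-\varepsilon)$. This inequality is automatic when $M_\Delta(w)>\kappa$. So an admissible edit exists if and only if $\varepsilon\ge\varepsilon_\kappa$. The baseline $f_{\rm keep}$ always satisfies (2), because $(1-\pi)Q_1(v)\le v$. Protecting the retained records therefore leaves this condition unchanged.

**Removal bound.** If $T(p,q_1)\ge G_e$, then $p(Z\le w)\ge\Phi(w-e)$ for all $w$. Since $p_1(Z\le w)=\Phi(w-\Delta)$, the tests $1\{Z>w\}$ give
$$T(p,q_1)\ge G_e\quad\Longrightarrow\quad T(p,p_1)\le G_{(\Delta-e)_+}. \tag{14}$$
Taking $e=\varepsilon_\kappa$ shows that (7) is sufficient.

Conversely, let $p\in\mathcal P_\kappa$ satisfy $T(p,p_1)\le G_\alpha$, and put $e=\Delta-\alpha$. For each $w$ there is a test $\chi$ with $p[\chi]\ge\Phi(w-e)$ and $p_1[\chi]\le\Phi(w-\Delta)$. By the Neyman–Pearson lemma, $q_1[\chi]\le\Phi(w)$. Hence
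$$\kappa\Phi(w-e)\le M[\chi]\le M_\Delta(w)\le\Phi(w).$$
Letting $w\to-\infty$ excludes $e<0$. So $e\ge\varepsilon_\kappa$, and (7) is necessary.

**Hard thresholding.** Let $\Delta>0$ and $1-\pi<\kappa<1$. Consider $w-\Phi^{-1}(M_\Delta(w)/\kappa)$ on the half-line $\{M_\Delta<\kappa\}$. As $w\to-\infty$, we have $M_\Delta(w)/(\kappa\Phi(w))\to(1-\pi)/\kappa\in(0,1)$, so the function tends to zero through positive values. At the other end it tends to $-\infty$. It therefore attains its maximum $\varepsilon_\kappa$ at some $w^*$.

Suppose $p\in\mathcal P_\kappa$ and $T(p,q_1)\ge G_{\varepsilon_\kappa}$. Then both inequalities in
$$\Phi(w^*-\varepsilon_\kappa)\le p(Z\le w^*)\le M_\Delta(w^*)/\kappa$$
are equalities. By the second, $\kappa p=M$ on $\{Z\le w^*\}$, so $\kappa\,dp/dq_1>1-\pi$ there. By the first, $1\{Z\le w^*\}$ is most powerful for $p$ against $q_1$, so $dp/dq_1$ is at least as large off this set as on it.

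Thus $\kappa\,dp/dq_1>1-\pi$ almost everywhere. This fails on any set of positive measure from which all unwanted records are deleted. ∎

### C.2 Proof of Proposition 6

Let $q'=N(\mu_1-\hat v,I_d)$, $M'=\pi p_1+(1-\pi)q'$ and $e'=\varepsilon_\kappa(\|\hat v\|)$. For some constant $c>0$ we have $e^{\tau-\langle\hat v,x\rangle}p_1=cq'$. Writing $\wedge$ for the minimum of two measures, the law $p$ of the survivors satisfies
$$\kappa p=(1-\pi)q_1+\pi(p_1\wedge cq').$$
Define a comparison law $p'$ by
$$\kappa p'=(1-\pi)q'+\pi(p_1\wedge cq')=M'\wedge c'q',\qquad c'=1-\pi+\pi c.$$

Proposition 5, applied to $(p_1,q')$, gives $\tilde p$ with $\kappa\tilde p\le M'$ and $T(\tilde p,q')\ge G_{e'}$. For $t\le c'/\kappa$ we have $p'\wedge tq'=(M'/\kappa)\wedge tq'\ge\tilde p\wedge tq'$. For larger $t$, the measure $p'\wedge tq'=p'$ has mass one. So for every $t\ge0$,
$$\sup_\chi\big(p'[\chi]-tq'[\chi]\big)=1-(p'\wedge tq')(\mathbb R^d)\le\sup_\chi\big(\tilde p[\chi]-tq'[\chi]\big).$$
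By Lemma 8, $T(p',q')\ge G_{e'}$.

Consider the kernel that keeps its input with probability $(1-\pi)/\kappa$ and otherwise draws from the normalization of $p_1\wedge cq'$. It sends $(q_1,q')$ to $(p,p')$, so $T(p,p')\ge G_\gamma$. Also $T(q',q_1)=G_\gamma$. Two applications of (T4) give $T(p,q_1)\ge G_{e'+2\gamma}$.

Since $\|\hat v\|\le\Delta+\gamma$, we have $M_{\|\hat v\|}(w)\ge M_\Delta(w-\gamma)$ for all $w$. Hence $e'\le\varepsilon_\kappa(\Delta)+\gamma$. This proves the preservation level, and (14) gives the removal level.

Finally, $\hat v-(\mu_1-\nu_1)\sim N(0,(1/n_1+1/n_2)I_d)$, and Gaussian concentration of the norm bounds $\gamma$. ∎

### C.3 Proof of Proposition 7

**Part (a).** Minimizing $\|m\|^2-t$ subject to (13) is a convex quadratic program with rational data. It can be solved exactly in polynomial time [12]. If its value is at most zero, take $s^2=t-\|m\|^2$.

For hardness we reduce from 3-SAT [8] with $d$ variables. Place one unwanted and one retained population at the origin, both with squared level $d$. A Gaussian edit must then have $\|m\|^2=d$. On this sphere, $\langle m,c\rangle\ge-1$ is equivalent to the preservation constraint $\|m-c\|^2\le d+2+\|c\|^2$.

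Imposing this for all signed coordinate vectors $c$ forces $m\in\{-1,1\}^d$. Imposing it for the signed incidence vector of a clause on three distinct variables says that $m$ satisfies the clause. So a feasible Gaussian edit exists exactly when the formula is satisfiable.

**Part (b).** Under a base law $\mathbb P_0$, let $\xi\sim N(0,I_d)$ and $Y=y_h(\xi_1)$. Given the cell $(jh,jh+h)$ containing $\xi_1$, the variable $Y$ is standard normal. Obtain $\xi'$ from $\xi$ by redrawing the first coordinate from $N(0,1)$ conditioned on that cell. Then $(\xi',Y)\sim N(0,I_{d+1})$ and $\|\xi-\xi'\|\le h$.

With $v=\theta-m$, define
$$\mathbb P=e^{sY-s^2/2}\,\mathbb P_0,\qquad\mathbb Q=e^{\langle v,\xi\rangle-\|v\|^2/2}\,\mathbb P_0,\qquad\mathbb Q'=e^{\langle v,\xi'\rangle-\|v\|^2/2}\,\mathbb P_0.$$
By (T1), $T(\mathbb P,\mathbb Q)=T(p,N(\theta,I_d))$ and $T(\mathbb P,\mathbb Q')=G_R$. Moreover $|\log(d\mathbb Q/d\mathbb Q')|\le hR$. So for every test $\chi$ that is not almost surely $0$ or almost surely $1$, the log-odds of $\mathbb Q[\chi]$ and $\mathbb Q'[\chi]$ differ by at most $2hR$.

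The log-odds of $\Phi(z)$ has derivative $\phi(z)/(\Phi(z)\Phi(-z))$. This is at least $\sqrt{2/\pi}>2/3$, with $\pi=3.14\ldots$ here, because $\Phi(-|z|)\le\frac12e^{-z^2/2}$. Hence
$$\big|\Phi^{-1}(\mathbb Q[\chi])-\Phi^{-1}(\mathbb Q'[\chi])\big|\le3hR.$$
Taking the infimum over tests with $\mathbb P[1-\chi]\le a$ gives both bounds. ∎
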